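# Fresh Noise Can Defeat Every Small Frozen Space: A Worst-Case Lower Bound for Private Subspace Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Private subspace training selects a small trainable space, freezes it, and runs DP-SGD inside it from a public reference point. We show that, in the worst case, no selection rule makes this procedure succeed. For every fixed $\gamma\in(0,1)$ and large $D$, we construct an $L$-smooth objective on $\mathbb R^D$ that satisfies the global Polyak–Łojasiewicz (PL) inequality with condition number $O(\log^2D)$. Without noise, gradient descent converges linearly in a tied space of dimension $O(\log D)$. With Gaussian noise, full-space training still converges linearly to its noise floor. Yet in **every** frozen subspace of dimension at most $(1-\gamma)D$, with high probability, superpolynomially many noisy steps fail to halve the excess loss. The subspace may be chosen with complete knowledge of the objective. The result assumes full-batch steps of constant size at most $1/L$, inactive clipping, and a noise level between inverse polynomial and inverse polylogarithmic in $D$. At inverse polynomial noise, any such example needs condition number $\Omega(\log D)$.

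## 1 Introduction

Differentially private (DP) fine-tuning perturbs every trained coordinate, which makes a small trainable space attractive. FedTIE (Anonymous, 2026) ties the $D$ coordinates of the LoRA factors to $d\ll D$ latent variables. It chooses the ties during a private warm-up, discards the warm-up parameters, and restarts DP-SGD in the frozen space.

FedTIE's convergence theorems concern the objective restricted to that space. Passing to the full objective adds a discarded-gradient residual and an approximation gap (its Eqs. 75 and 77). Neither is bounded there. One might expect a better warm-up or a richer class of embeddings to control them, at least when the full objective is easy to optimize.

Without noise, this expectation is correct for general subspaces. The span of the first $T$ gradients has dimension at most $T$, and training inside it reproduces full training exactly. Private training differs because its noise is drawn *after* the space is frozen. We show that a PL objective can amplify this noise and use it to decide which direction will be needed later. Our contributions are as follows:

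- **A lower bound for all frozen subspaces.** For one objective with condition number $O(\log^2D)$, every subspace of dimension at most $(1-\gamma)D$ fails to halve the excess loss. This holds for full-batch, unclipped training from a fixed reference, with the step sizes and noise levels specified in Theorem 1.
- **A separation caused by noise alone.** On the same objective, a tied embedding with $O(\log D)$ slots succeeds without noise. Inverse polynomial noise therefore raises the required dimension from $O(\log D)$ to $(1-\gamma)D$, while full-space DP-SGD still succeeds.
- **Near-optimal conditioning.** At inverse polynomial noise and step size $1/L$, a small successful subspace always exists when the condition number is $o(\log D)$.

## 2 Related Work

**Subspace Design for Private Learning.** Zhou et al. (2020) estimate a gradient subspace from public data. Zheng et al. (2026) and Zhang & Xie (2026) select a subspace or a coordinate set during a private warm-up. Their second stages continue from the warm-up checkpoint, whereas FedTIE restarts. The lower bounds of Dwork et al. (2014) and Tsfadia (2024) concern the number of records needed to *find* a good subspace privately. Here selection is free, and the obstruction is that a good frozen subspace does not *exist*.

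**Training in Low-Dimensional Spaces.** The closest work is Larsen et al. (2022). They determine when a *random* affine subspace meets a sublevel set, and they introduce lottery subspaces, which are built from a completed training run. He et al. (2024) show that one particular selection rule, GaLore, can fail to converge under stochastic gradients. Frankle et al. (2020) observe empirically that lottery tickets train successfully only once they are stable to SGD noise. Our theorem is a worst-case counterpart of that observation which covers all linear subspaces. We know of no earlier lower bound for the best frozen subspace on a benign objective with a nearly linear dependence on $D$.

**Hard Objectives for Gradient Methods.** Sequential obstacles and smooth truncation are used by Carmon et al. (2020), and Yue et al. (2023) construct chain objectives under the PL condition. Schliserman et al. (2024) encode information in the iterate to select one of many nearly orthogonal directions. Our amplifier adapts the expanding circle map and the invariant-cone argument of hyperbolic dynamics (Katok & Hasselblatt, 1995). The additional difficulty is that the subspace itself alters the dynamics, and may be chosen to suppress the noise.

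## 3 Method

### 3.1 Preliminaries and Motivation

**Frozen-space training.** Let $V\subseteq\mathbb R^D$ be a subspace with orthogonal projector $\Pi$. Taking the public reference as the origin, we study

$$x_0=0,\qquad x_{t+1}=x_t-\eta\big(\Pi\nabla F(x_t)+\xi_t\big),\qquad \xi_t\overset{\text{iid}}{\sim}\mathcal N(0,v^2\Pi).\tag{1}$$

With $\Pi=PP^\top$, this is FedTIE's main stage for one client and full batches, when every record has loss $F$ and clipping is inactive. A *tied embedding* $P$ has one nonzero entry per row, and the nonzero entries in a column with $n_j$ of them equal $\pm n_j^{-1/2}$. The subspace may depend on $F,\eta,v$, the horizon $T$, and any randomness independent of the $\xi_t$.

All norms are Euclidean unless marked. The function $F$ is $\mu$-PL if $|\nabla F|^2\ge2\mu(F-F_*)$ everywhere, where $F_*=\inf F$. We write $\Delta=F(0)-F_*$.

**Why is amplifying the noise not enough?** An unstable ridge amplifies noise. However, the subspace can omit the unstable direction, or tilt slightly so that a deterministic bias overwhelms the noise. We address the first possibility with *gates*, which can be passed only if $V$ nearly contains specified coordinates. We address the second with a uniformly expanding map, whose sensitivity survives every small tilt.

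### 3.2 The Hard Objective

#### 3.2.1 Coordinates and Building Blocks

Fix an integer $n$, and put $m=2n+3$ and $D'=D-m$. Write $x=(s,y,w)$, where:

- $s\in\mathbb R$ is a *clock*;
- $y=(y_0,\dots,y_n)\in\mathbb C^{n+1}=\mathbb R^{m-1}$ consists of *registers*;
- $w\in\mathbb R^{D'}$ holds the remaining coordinates.

Put $z=(s,y)$ and $u=(y,w)$. The real coordinates of $y$ are $y^1,\dots,y^{m-1}$, and $e_0,\dots,e_{m-1}$ are the coordinate vectors of $z$. Fix the following smooth functions.

- $\sigma$ is nondecreasing, equals $0$ on $(-\infty,0]$, and equals $1$ on $[1,\infty)$. Put $\psi(u)=\sigma(|u|-1)$.
- $\chi\ge0$ is supported in $[1/4,3/4]$ and has integral $1$.
- $\beta:\mathbb R\to[0,1]$ is supported in $[-2,2]$ and equals $1$ on $[-1,1]$.
- $\Psi:\mathbb C\to\mathbb C$ equals $(y/|y|)^{32}$ for $|y|\ge1/2$.
- $b(u)=\bar b(|u|)\,u/|u|$, where $\bar b$ is concave, is the identity on $[0,3]$, and is constant on $[5,\infty)$.

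Put $b_\ell(u)=\ell\,b(u/\ell)$. In every dimension, $b_\ell(u)=u$ for $|u|\le3\ell$, and $|b_\ell|\le5\ell$, $\|Db_\ell\|\le1$, $\|D^2b_\ell\|=O(1/\ell)$.

Constants are chosen in this order:

1. A small absolute constant $\rho>0$.
2. A resolution $r\le\rho/48$ with $1/r\in2\pi\mathbb Z$.
3. The bound $\ell\ge1$ on the lookup map $\Phi:\mathbb R^{m-1}\to\mathbb R^{D'}$ of Lemma 1, and $B=10\ell^2+2$.
4. A tolerance $\delta>0$, small relative to $\rho$ and $r$.
5. A large $A\ge1/\delta$, and a smooth $\omega\ge0$ supported in $[-1,2]$ with $\omega'\ge3A$ on $[0,1]$.
6. A large $K$, then a large $L$.

Finally, $D$ is large and $\log D\le n\le D^{1/4}$. In the proofs of the lemmas and of Theorem 1, $O(\cdot)$ hides absolute constants only. The letter $C$ may depend on $\gamma$ and items 1–5, but not on $K,L,n,D$.

#### 3.2.2 Assembly

Put $M=A(n+2)$ and $R=Kn$. With $y_{-1}:=1$, define the *amplifier* and the *pinning potential*

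$$g(\tau,y)=-\sum_{k=0}^n\chi(\tau-k)\langle b(y_k),\Psi(y_{k-1})\rangle,\qquad p(y)=-Br\sum_{j=1}^{m-1}\cos(y^j/r).$$

The gates have positions $S_j=3R^2+4Rj$ for $0\le j<m$. Their centers are $a_0=0$ and $a_j=Re_j$ for $j\ge1$, viewed as values of $u$. Put $a(s)=\sum_j\beta((s-S_j)/R)\,a_j$, and define

$$\begin{aligned}
G_1={}&\big(1-\sigma(s/R^2-1)\big)\Big[-\tfrac12|b_R(y)|^2+g(s/A,y)+\sigma(s/M-1)\,p(y)\\
&\qquad-\sigma(s-2M-1)\langle\Phi(y),b_\ell(w)\rangle\Big]+\omega(s-2M-4)\,\psi(w-\Phi(y)),\\
G_2={}&\tfrac12|a(s)|^2-\langle a(s),b_R(u)\rangle+\sum_{j=0}^{m-1}\omega(s-S_j)\,\psi(u-a_j),\\
\lambda(s)={}&-As+\tfrac12(s-10R^2)_+^2+\tfrac12(-1-s)_+^2.
\end{aligned}$$

The objective is

$$F=\lambda(s)+\tfrac12|u|^2+G,\qquad G=G_1+G_2.\tag{2}$$

Note that $G_1$ vanishes for $s\ge2R^2$, and $G_2$ vanishes outside $2R^2<s<4R^2$.

### 3.3 Optimization on the Hard Objective

The clock advances through four regions.

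1. **Amplification.** Each register is written in turn with $32$ times the angle of its predecessor.
2. **Lookup.** The registers are pinned. The clock meets a wall whose only opening is near $w=\Phi(y)$.
3. **Gates.** Further walls have openings near $u=a_j$.
4. **Descent.** The remaining slope contains more than half of the loss.

In the full space, the gradient leads to each opening. A subspace that passes the gates nearly contains all coordinates of $z$, so it cannot suppress the amplifier. The resulting $y$ is unpredictable, and $\Phi(y)$ is then unlikely to be near the subspace. Placing the gates *after* the amplifier lets us analyze the amplifier directly from $x_0=0$.

## 4 Main Results

**Theorem 1 (No small frozen space).** *For every $\gamma\in(0,1)$ there are constants $C_\gamma,L,D_0$ with the following property. Let $D\ge D_0$, and let $n$ be an integer with $\log D\le n\le D^{1/4}$. There is an $L$-smooth, $\mu$-PL function $F:\mathbb R^D\to\mathbb R$, with $L/\mu\le C_\gamma n^2$ and $n^2\le\Delta\le C_\gamma n^2$, such that the following hold for every $0<\eta\le1/L$.*

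*(a) **Full space.** If $V=\mathbb R^D$, then*
$$\mathbb E[F(x_T)-F_*]\le e^{-\eta T/(C_\gamma n^2)}\Delta+C_\gamma n^2D\eta v^2.$$

*(b) **No noise.** There is a tied embedding with $2n+4$ slots, independent of $\eta$, in whose range the run with $v=0$ satisfies*
$$F(x_T)-F_*\le e^{-\eta T/(C_\gamma n^2)}\Delta.$$

*(c) **Frozen space with noise.** Suppose*
$$\eta v\ge e^{-n},\qquad \eta v^2\le n^{-6},\qquad T\le\exp\Big(\frac1{2n^4\eta v^2}\Big).\tag{3}$$
*For every subspace $V$ of dimension at most $(1-\gamma)D$, with probability at least $1-e^{-n}$,*
$$F(x_t)-F_*\ge\Delta/2\quad\text{and}\quad|\nabla F(x_t)|\ge1\qquad\text{for all }t\le T.$$

*(d) **Clipping.** Under (3), for every subspace $V$, with probability at least $1-e^{-n}$, all projected gradients up to time $T$ have norm at most $C_\gamma n^2+\sqrt{D\eta v^2}$.*

Taking $n$ to be a multiple of $\log D$ covers any fixed inverse polynomial value of $\eta v$. Condition (3) always permits $T\le e^{n^2/2}$. By (d), the lower bound also holds for clipped training with a threshold above the stated level, with failure probability at most $2e^{-n}$.

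**Corollary 1 (A fixed privacy budget).** *Fix $\gamma$ and an approximate-DP budget. Take $n=\lceil2\log D\rceil$, a dataset of $D$ records with loss $F$, and clipping threshold $2C_\gamma n^2$. For $T$ full-batch steps, use noise multiplier $\nu_0\sqrt T$, where the constant $\nu_0\ge1$ is large enough to meet the budget. As $D\to\infty$:*

- *Full-space DP-SGD with $\eta=1/L$ reaches excess loss $D^{-1/2}$ in $O(\log^3D)$ steps, with probability $1-o(1)$.*
- *For every subspace of dimension at most $(1-\gamma)D$, every $\eta\in[1/D,1/L]$ and every $T\le\sqrt D$, the excess loss stays at least $\Delta/2$, with probability $1-o(1)$.*

**Proposition 1 (Logarithmic conditioning is necessary).** *Let $F$ be any $L$-smooth, $\mu$-PL function, and take $\eta=1/L$. For every $T$, some subspace of dimension at most $T$ satisfies*
$$\mathbb E[F(x_T)-F_*]\le2e^{-T\mu/L}\Delta+4^TTv^2/L.$$

With $\kappa=L/\mu$ and $T=\lceil3\kappa\rceil$, this bound is below $\Delta/5$ unless $\kappa=\Omega(\log(L\Delta/v^2))$. Thus, at $\eta v=e^{-n}$, the condition number $O(n^2)$ in Theorem 1 cannot be replaced by $o(n)$.

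**Consequence for FedTIE.** For the run in (c), the descent inequality gives
$$\frac1T\sum_{t<T}\mathbb E|\Pi\nabla F(x_t)|^2\le\frac{2\Delta}{\eta T}+L\eta dv^2,\qquad d=\dim V.$$
Its discarded-gradient residual therefore satisfies
$$\frac1T\sum_{t<T}\mathbb E|(I-\Pi)\nabla F(x_t)|^2\ge1-e^{-n}-\frac{2\Delta}{\eta T}-L\eta dv^2.$$
Hence latent stationarity cannot be upgraded to full-space stationarity under smoothness and PL alone. This remains true with an unlimited non-private warm-up and arbitrary dense embeddings.

**Scope of the result.** The objective is a constructed function of the trainable coordinates. We do not claim that it arises from a transformer or factors through the effective weights. The constant $L$ is a valid smoothness bound, not necessarily the least one. The theorem does not cover active clipping, minibatch sampling, momentum, a reference moved to a trained checkpoint, or reselection of the space during training.

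## 5 Conclusion

A small space that is sufficient for noise-free training need not be sufficient for private training, and in our example no other small space can replace it. Guarantees for freezing and restarting therefore need an assumption beyond smoothness and PL, such as stability of the trajectory to fresh noise. At inverse polynomial noise, the condition number at which the obstruction first appears lies between orders $\log D$ and $\log^2D$. We leave this gap open.

## A Analysis of the Objective

We use two Gaussian facts (Davidson & Szarek, 2001). A $1$-Lipschitz function of $\mathcal N(0,\varsigma^2I)$ deviates from its mean by $t$ in a given direction with probability at most $e^{-t^2/(2\varsigma^2)}$. The least singular value of a standard Gaussian $i\times j$ matrix, $j\ge i$, has mean at least $\sqrt j-\sqrt i$.

### A.1 The lookup map

Let $y^\circ=(1,\dots,1)\in\mathbb C^{n+1}$. A *cube* is a closed $\ell_\infty$ ball in real coordinates.

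**Lemma 1 (Lookup map).** *There is $\ell=\ell(\gamma,r)\ge1$ such that, for large $D$, some smooth $\Phi:\mathbb R^{m-1}\to\mathbb R^{D'}$ has the following properties.*

1. *The norms of $\Phi$, $D\Phi$ and $D^2\Phi$ are at most $\ell$.*
2. *On the cube of radius $r/10$ around $y^\circ$, the map $\Phi$ equals a fixed multiple of the all-ones vector.*
3. *For every subspace $V'\subseteq\mathbb R^{D'}$ of dimension at most $(1-\gamma)D$, the set*
$$\mathcal Y(V')=\{y\in[-2,2]^{m-1}:\operatorname{dist}(\Phi(y),V')\le2\}$$
*is covered by fewer than $4D$ cubes of radius $2r$.*

*Proof.* Normalize a smooth partition of unity on $\mathbb R/8\mathbb Z$ to obtain $\phi:\mathbb R\to\mathbb R^q$ with $|\phi|\equiv1$. Arrange that each component is supported on an arc shorter than $r$, and that $\phi$ is constant within distance $r/10$ of $0$ and of $1$. Here $q$ depends only on $r$.

Put $\Theta(y)=\bigotimes_j\phi(y^j)$. This is a unit vector. For $y,y'\in[-2,2]^{m-1}$, we have $\Theta(y)\perp\Theta(y')$ whenever $|y-y'|_\infty\ge r$.

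Since $\phi\perp\phi'$, the vectors $\partial_j\Theta$ are mutually orthogonal, as are the vectors $\partial_i\partial_j\Theta$ with $i<j$. For a unit vector $h$, the diagonal part $\sum_jh_j^2\partial_j^2\Theta$ has norm at most $\sup|\phi''|$. Thus $D\Theta$ and $D^2\Theta$ are bounded independently of $m$. The third derivative is bounded by a polynomial in $m$.

Let $\Gamma$ be a $D'\times q^{m-1}$ matrix with independent $\mathcal N(0,1/D')$ entries. With probability at least $3/4$, $\|\Gamma\|\le2q^{m/2}$. Take nets of mesh $e^{-m^2}$ for $y$ in one period and for unit directions $h$. They have $e^{O(m^3)}$ points, and $m^3=o(D)$.

For a fixed vector $\zeta$, the inequality $|\Gamma\zeta|\le2|\zeta|$ fails with probability at most $e^{-D'/2}$. Apply this to $\Theta(y)$, $D\Theta(y)[h]$ and $D^2\Theta(y)[h,h]$ on the nets. The interpolation error is $o(1)$. Hence, with probability at least $2/3$, the map $\Gamma\Theta$ and its first two derivatives are bounded everywhere by a constant depending only on $r$.

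Next fix $4D'$ net points in $[-2,2]^{m-1}$ at pairwise $\ell_\infty$ distance at least $r$. Their images under $\Gamma\Theta$ form a $D'\times4D'$ matrix $X$ with independent $\mathcal N(0,1/D')$ entries. Let $\mathsf d(X)$ be its Frobenius distance from the matrices of rank at most $(1-\gamma)D$.

This function is $1$-Lipschitz. Since $D'-(1-\gamma)D\ge\gamma D'/2$, it is at least $\sqrt{\gamma D'/2}$ times the least singular value. Therefore $\mathbb E\,\mathsf d(X)\ge\sqrt{\gamma D'/2}$, and
$$\Pr\big[\mathsf d(X)\le\sqrt{\gamma D'}/3\big]\le e^{-\gamma D'^2/16}.$$
There are only $e^{O(m^3D')}$ tuples. We may thus fix $\Gamma$ satisfying the derivative bounds, with $\mathsf d(X)>\sqrt{\gamma D'}/3$ for every tuple.

Set $\Phi=(20/\sqrt\gamma)\,Q\Gamma\Theta$, where the orthogonal matrix $Q$ makes $\Phi(y^\circ)$ parallel to the all-ones vector. Properties 1 and 2 follow.

Suppose $\mathcal Y(V')$ contained $4D'$ points at pairwise $\ell_\infty$ distance greater than $2r$. Round them to the net. The rounded points are $r$-separated, and their images lie within distance $3$ of $V'$. This gives $(20/\sqrt\gamma)\,\mathsf d(X)\le6\sqrt{D'}$, a contradiction. A maximal separated set therefore supplies the cover. □

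### A.2 Smoothness and gradient domination

Call the terms containing $\omega$ *walls*. Direct differentiation of (2) gives
$$G\ge-13R^2,\qquad |G|\le CR^2,\qquad|\nabla G|\le CR,\qquad\|\nabla^2G\|\le C.\tag{4}$$
For the Hessian bound, observe that each large term is switched on slowly. The term $|b_R(y)|^2$, of size $O(R^2)$, is switched over length $R^2$. The term $p$, of size at most $Cm$, is switched over length $M$. Also, $|a'|=O(1)$ and $|a''|=O(1/R)$.

Thus $F$ is $L$-smooth for large $L$. The same bounds show that the $s$-derivative of the non-wall part of $G_1$ is bounded independently of $A$. We choose $A\ge13$ so large that this bound and $\sup|a'|$ are both at most $A/2-1$.

**Lemma 2 (Geometry).**

1. *We have $\Delta=10AR^2+A^2/2$, and $F-F_*\ge\Delta/2$ whenever $s\le4R^2$.*
2. *If $s\le10R^2$, at least one of the following holds:*
   - *$\partial_sF\le-1$;*
   - *$s\in[2M+3,2M+6]$, $|\nabla_wF|\ge1$, and $\nabla_wF\in\operatorname{span}(w,\Phi(y))$;*
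   - *$s\in[2R^2,4R^2]$, $|\nabla_uF|\ge1$, and $\nabla_uF\in\operatorname{span}(u,a(s))$.*
3. *Suppose $e_0,x\in V$, and either $s\ge10R^2$ or $|\Pi\nabla F(x)|\ge1$. Then $F(x)-F_*\le CR^2|\Pi\nabla F(x)|^2$.*

*In particular, $F$ is $\mu$-PL with $1/\mu\le CR^2$.*

*Proof.* We have $F(0)=0$. For $s\le4R^2$, (4) gives $F\ge-5AR^2$. For $s\ge4R^2$, $G$ vanishes, and the minimum is $-10AR^2-A^2/2$. This proves part 1.

For part 2, the first alternative holds outside the two listed intervals, by the choice of $A$. Consider the gate interval. Wherever wall $j$ is active, $a(s)=a_j$. There are three cases.

- If $|u-a(s)|\le1$, the wall vanishes and $\partial_sF=-A+\langle a',a-u\rangle\le-1$.
- If $|u-a(s)|>1$ and $|u|\le3R$, then $\nabla_uF$ is $u-a(s)$ plus a nonnegative multiple of the same vector.
- If $|u|>3R$, the wall has zero $u$-gradient, and $\nabla_uF=u-Db_R(u)^\top a(s)$. This vector lies in the stated span and has norm at least $|u|-R\ge1$.

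The lookup interval is treated identically, with $(w,\Phi(y),\ell)$ in place of $(u,a(s),R)$. Its first case gives $\partial_sF=-A$.

For part 3, if $s\ge10R^2$, then $\nabla F\in V$ and $F-F_*=|\nabla F|^2/2$. Otherwise,
$$F-F_*\le CR^2+\tfrac12|u|^2+\tfrac12(\partial_sF)^2,$$
where the last term covers $s<-1$. Both $e_0$ and $x-se_0$ belong to $V$. Hence $|\Pi\nabla F|\ge|\partial_sF|$ and $|\Pi\nabla F|\ge|u|-CR$. Together with $|\Pi\nabla F|\ge1$, these prove part 3. Taking $V=\mathbb R^D$ and using part 2 gives the PL inequality. □

## B Proof of the Lower Bound

### B.1 Noise and barriers

The *duration* from step $t$ to step $t'$ is $\tau=\eta(t'-t)$. The *drift* of a coordinate is the corresponding coordinate of $-\Pi\nabla F$. Let $\mathcal E$ be the event that
$$\Big|\Big\langle e_j,\eta\sum_{i=t}^{t'-1}\xi_i\Big\rangle\Big|\le n^{-2}(1+\tau)\qquad(0\le j<m,\ 0\le t<t'\le T).$$
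Each of these sums is Gaussian with variance at most $\eta v^2\tau$, and $(1+\tau)^2\ge4\tau$. By (3),
$$\Pr(\mathcal E^c)\le2mT^2\exp\Big(-\frac2{n^4\eta v^2}\Big)\le2me^{-n^2}.\tag{5}$$
All times below are at most $T$.

**Lemma 3 (No crossing).** *Let $X_t$ be a real sequence with $X_0\le\alpha$, and let $l>0$. Suppose that:*

- *$X_{t+1}<\alpha+l/2$ whenever $X_t\le\alpha$;*
- *$X_{t'}-X_t<l/2$ whenever $X_t,\dots,X_{t'-1}\in[\alpha,\alpha+l]$.*

*Then $X_t<\alpha+l$ for all $t$.*

*Proof.* Consider the first time the sequence reaches $\alpha+l$, and the last earlier time it is at most $\alpha$. The two hypotheses show that the intervening motion cannot reach $\alpha+l$. □

### B.2 The gates test the subspace

Call $V$ *faithful* if $|(I-\Pi)e_j|\le6/R$ for every $0\le j<m$.

**Lemma 4 (Gates).** *If $V$ is not faithful, then on $\mathcal E$ we have $s_t<4R^2$ for all $t$.*

*Proof.* Define the openings
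$$H_j=\{(s,u):s\in[S_j,S_j+1],\ |u-a_j|\le2\}.$$
If $V$ meets $H_0$, then $|(I-\Pi)e_0|\le2/S_0\le R^{-2}$. If it also meets $H_j$ for some $j\ge1$, then
$$R\,|(I-\Pi)e_j|\le2+4R^2|(I-\Pi)e_0|\le6.$$
So an unfaithful $V$ misses some opening. Let $H_j$ be the first one.

Put $q=|\Pi e_0|^2$. Since $\Pi x=x$, the drift of $s$ is
$$-q\,\partial_sF-(1-q)s+\big\langle(I-\Pi)e_0,(0,\nabla_uG)\big\rangle.\tag{6}$$
On $V\cap\{S_j\le s\le S_j+1\}$, the factor $\psi(u-a_j)$ equals $1$ and has zero gradient. Therefore $\partial_sF\ge2A$ there.

If $j=0$, the last term of (6) vanishes on this slab and is at most $C$ for $S_0-R\le s\le S_0$. If $j\ge1$, it is at most $C/R$ everywhere. In both cases the drift on the slab is at most $-1$. Any stay in the slab consequently increases $s$ by at most $n^{-2}$.

It remains to exclude jumps. For $S_j-R\le s_t\le S_j$, the next increment is at most $C\eta+2n^{-2}<1/2$. For $s_t<S_j-R$, (4) and (6) give
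$$s_{t+1}\le\max(s_t,0)+CR\eta+1<S_j.$$
Both estimates hold because $L$ is large. Lemma 3 now gives $s_t<S_j+1<4R^2$. □

### B.3 Dynamics in a faithful subspace

Assume from now on that $V$ is faithful. Let $U=(e_0,\dots,e_{m-1})$ and $E=U^\top(I-\Pi)U$. Every entry of $E$ has magnitude at most $36/R^2$. Consider the convex region
$$\Omega=\{-1\le s\le2M+6,\ |y|_\infty\le2\}.$$
There, the term $-|b_R(y)|^2/2$ cancels $|y|^2/2$. Thus $f=F-|w|^2/2$ has every $z$-partial derivative, and also $|\nabla_wf|$, bounded by $C$.

The identity $\Pi x=x$ gives $U^\top\Pi(x-Uz)=Ez$. Therefore
$$\begin{aligned}z_{t+1}&=z_t+\eta\big(-\nabla_zf(x_t)+c(x_t)\big)-\eta U^\top\xi_t,\\ c&=E(\nabla_zf-z)+U^\top(I-\Pi)(0,\nabla_wf).\end{aligned}\tag{7}$$
On $\Omega$, both $|z|_1$ and $|\nabla_zf|_1$ are at most $Cn$. For large $K$,
$$|c|_\infty\le Cn/R^2+C/R\le\delta/n,\qquad\|E\|\le\delta/n.\tag{8}$$
On $\mathcal E$, during a duration $\tau$ spent in $\Omega$, the term $c$ and the noise together move any coordinate of $z$ by at most
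$$n^{-2}+2\delta\tau/n.\tag{9}$$

For $s\le2M+3$, we have $A/2+1\le-\partial_sf\le2A$. Consequently, as long as the run stays in $\Omega$:

- the clock reaches $2M+3$ within duration $5n$;
- before then, it never falls more than $n^{-2}$ below an earlier value;
- after reaching $2M+2$, it never returns below $2M+1$, by Lemma 3 applied to $-s_t$.

### B.4 The subspace cannot suppress the noise

For $s\le M$, we have $f=-As+g(s/A,y)$. Recursion (7) is then closed in $z$, with drift $\Lambda(z)+\tilde c(z)$, where
$$\Lambda(z)=\big(A,-\nabla_yg(s/A,y)\big),\qquad\tilde c=c-A^{-1}(\partial_\tau g)\,e_0.$$
At most one summand of $g$ is active at a time, so $D\Lambda$ and $D^2\Lambda$ are $O(1)$. By (8) and $A\ge1/\delta$, both $|\tilde c|$ and its Lipschitz constant are $O(\delta)$. The Lipschitz constant of $c$ alone is $O(\delta/n)$.

Let $\mathrm{Fl}_\tau$ be the flow of $\Lambda$. Start it with $s$ near $Ak$, $y_k=0$ and $|y_{k-1}|>1/2$. Since $|\Psi|=1$ locally, $D\Psi^\top\Psi=0$. Hence writing a multiple of $\Psi(y_{k-1})$ into register $k$ exerts no force on register $k-1$. During this stage the exact solution is therefore
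$$s\mapsto s+A\tau,\qquad y_k\mapsto\Psi(y_{k-1})\int_0^\tau\chi(s/A+\tau'-k)\,d\tau',\tag{10}$$
with every other register unchanged. The integral equals $1$ once the clock passes $A(k+3/4)$.

Put $t_0=1$. For $1\le k\le n+1$, let $t_k$ be the first time that $s_t\ge Ak$. Let $t_*$ be the first time that $s_t\ge M$, and write $y^*=y(t_*)$. For $0\le k\le n$, let $\bar z_k$ be $z_{t_k}$ with its clock reset to $Ak$ and register $k$ reset to zero.

**Lemma 5 (One run).** *On $\mathcal E$, the run stays in $\Omega$ up to time $t_*$. For $0\le k\le n$:*

1. *$\eta(t_{k+1}-t_k)=1+O(\delta)$, and $z_t=\mathrm{Fl}_{\eta(t-t_k)}(\bar z_k)+O(\delta)$ for $t_k\le t\le t_{k+1}$.*
2. *$y_k(t_{k+1})=\Psi(y_{k-1}(t_k))+O(\delta)$, and so $|y_k(t_{k+1})|=1+O(\delta)$.*
3. *From the first time that $s_t\ge A(k+7/8)$ until $t_*$, register $k$ moves by $O(\delta)$.*

*Proof.* Proceed by induction on $k$. Before $t_k$, the amplifier exerts no force on register $k$, so (9) gives $y_k(t_k)=O(\delta)$. The clock overshoot is $O(\delta)$, because we take $L\ge A/\delta$. Hence $z_{t_k}-\bar z_k=O(\delta)$.

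Over a duration at most $2$, the accumulated noise in $z$ has norm at most $3\sqrt m\,n^{-2}\le\delta$. The accumulated $\tilde c$ is $O(\delta)$, and the Euler discretization error is $O(A\eta)=O(\delta)$. Grönwall's inequality proves part 1, and (10) gives part 2. The errors in the moduli do not accumulate, because $|\Psi(y_{k-1})|=1$ exactly.

The ideal flow leaves register $k$ unchanged at the end of stage $k$ and throughout stage $k+1$. Afterwards, the amplifier exerts no force on it. Part 1 and (9) therefore give part 3. These bounds also keep the run in $\Omega$. □

Let $e$ be the coordinate vector of $\operatorname{Im}y_0$, and put $\hat e=\Pi e/|\Pi e|$.

**Lemma 6 (Two runs).** *Consider two runs whose noise sequences agree except for the $\hat e$-component of $\xi_0$, so that $x_1'-x_1=h\hat e$. Suppose both satisfy $\mathcal E$ and reach $s\ge M$. If $|h|>30^{-n}$, then $|y^*-y'^*|_\infty>\rho/2$.*

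*Proof.* Put $\zeta_t=z_t'-z_t$, and use the times $t_k$ of the first run. By (8), $\zeta_1=h(e+O(\delta))$. Since both runs satisfy $\mathcal E$, we have $|h|\le\delta$.

**Step 1: linearization.** The noise cancels when the recursions are subtracted. While $\zeta_t$ is small, Lemma 5 gives, for $t_k\le t<t_{k+1}$,
$$\zeta_{t+1}=\zeta_t+\eta\,D\Lambda\big(\mathrm{Fl}_{\eta(t-t_k)}(\bar z_k)\big)\zeta_t+\eta\,O(\delta+|\zeta_t|)\,|\zeta_t|.$$
Suppose $|\zeta_{t_k}|\le2\rho$. Grönwall's inequality yields $|\zeta_t|=O(|\zeta_{t_k}|)$ throughout the stage. Comparison with the variational equation of the flow gives
$$\zeta_{t_{k+1}}=D\mathrm{Fl}_{\eta(t_{k+1}-t_k)}(\bar z_k)\,\zeta_{t_k}+O(\delta+\rho)\,|\zeta_{t_k}|.\tag{11}$$
The derivative of the flow appearing here has norm $O(1)$.

**Step 2: the first stage.** For $k\ge1$, define the tangential difference
$$\theta_k=\big|\big\langle y'_{k-1}-y_{k-1},\ i\,y_{k-1}/|y_{k-1}|\big\rangle\big|\quad\text{at time }t_k.$$
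In stage $0$, the force on $y_0$ does not depend on $y$, so the derivative in (11) is the identity. Also, $y_0(t_1)=1+O(\delta)$. For small $\rho$ and $\delta$,
$$|h|/2\le\theta_1\le2|h|\le\rho,\qquad|\zeta_{t_1}|\le2\theta_1.$$

**Step 3: expansion.** We claim that, for $1\le k\le n$, if $\theta_1,\dots,\theta_k\le\rho$, then
$$30\,\theta_k\le\theta_{k+1}\le34\,\theta_k,\qquad|\zeta_{t_{k+1}}|\le2\theta_{k+1}.\tag{12}$$
By induction, $|\zeta_{t_k}|\le2\theta_k$ and $\max_{t\le t_k}|\zeta_t|=O(\theta_k)$. In particular, neither run has begun writing register $k$ by time $t_k$.

The difference in that register is initially $O(\delta|h|)$ and changes only through $c$. This term has Lipschitz constant $O(\delta/n)$ and acts for a duration at most $5n$. The difference in register $k$ at time $t_k$ is therefore $O(\delta\theta_k)$.

Discard this component at a cost of $O(\delta\theta_k)$ in (11), and differentiate (10). We find that $\zeta_{t_{k+1}}$ equals $\zeta_{t_k}$, plus an error $O(\delta+\rho)\theta_k$, plus the following vector in register $k$:
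$$D\Psi(y_{k-1})\,(y'_{k-1}-y_{k-1})=\pm\frac{32\,\theta_k}{|y_{k-1}|}\;i\,\Psi(y_{k-1}).$$
By Lemma 5, this vector is tangent to the circle at $y_k(t_{k+1})$, up to relative error $O(\delta)$. Hence
$$\theta_{k+1}=(32+O(\delta+\rho))\,\theta_k,\qquad|\zeta_{t_{k+1}}|\le35\,\theta_k.$$
This proves (12) once $\rho$ is a sufficiently small absolute constant.

**Step 4: the separation is recorded.** If $|h|>30^{-n}$, then (12) gives a first $k\le n+1$ with $\theta_k>\rho$. At that time $|\zeta_{t_k}|\le68\rho$, so both clocks exceed $A(k-1/8)$.

By Lemma 5, register $k-1$ subsequently moves by only $O(\delta)$ in each run. Its final values differ by at least $3\rho/4$. One of its two real coordinates therefore differs by more than $\rho/2$. □

### B.5 Completing the lower bound

*Proof of Theorem 1(c).* By Lemma 2, it suffices to show that $s_t<4R^2$ for all $t\le T$ with the stated probability. Lemma 4 and (5) handle unfaithful subspaces, so suppose $V$ is faithful.

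Let $V'$ be the projection of $V$ onto the $w$-coordinates. It has dimension at most $(1-\gamma)D$ and contains every $w_t$. Cover $\mathcal Y(V')$ as in Lemma 1.

**Step 1: the registers avoid the cover.** Condition on all noise except the $\hat e$-component of $\eta\xi_0$. That component is an independent $\mathcal N(0,\eta^2v^2)$ variable.

Fix a center of the cover. Consider the values of this variable for which $\mathcal E$ holds, $t_*\le T$, and $y^*$ is within $\ell_\infty$ distance $12r$ of the center. Since $24r\le\rho/2$, Lemma 6 shows that these values form a set of diameter at most $30^{-n}$.

This set has probability at most $30^{-n}/(\eta v)\le(e/30)^n$. There are fewer than $4D\le4e^n$ centers. By (5), outside an event of probability
$$2me^{-n^2}+4(e^2/30)^n\le e^{-n},$$
the event $\mathcal E$ holds, and either the clock never reaches $M$ or
$$\text{the cube of radius }10r\text{ around }y^*\text{ is disjoint from }\mathcal Y(V').\tag{13}$$
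Only the second case needs further argument.

Starting at $t_*$, consider the first time that $y$ leaves this cube or the clock reaches $2M+5$. Before that time the run is in $\Omega$, and (13) gives $|w_t-\Phi(y(t))|>2$. Thus the factor $\psi$ in the lookup wall equals $1$ and has zero gradient. We show that neither exit can occur.

**Step 2: the registers stay pinned.** Within distance $2\pi r$ above $(y^*)^j$, there begins an interval of length $2r$ on which $\sin(y^j/r)\ge1/2$.

On this interval, $-\partial_{y^j}f\le0$ when $s<2M$, because only the pinning term acts. When $s\ge2M$,
$$-\partial_{y^j}f\le-B/2+5\ell^2=-1.$$
The total duration spent with $s<2M$ is at most $5n$. By (9), a stay of duration $\tau$ in the interval increases $y^j$ by at most
$$n^{-2}+2\delta\tau/n-(\tau-5n)_+\le n^{-2}+10\delta<r.$$
A single step has size at most $C\eta+2n^{-2}<r$. Lemma 3 shows that $y^j$ cannot cross the interval. The same argument applies below $(y^*)^j$. Since $(2\pi+2)r<10r$, the registers do not leave the cube.

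**Step 3: the clock stops.** For $2M+4\le s\le2M+5$,
$$-\partial_sf=A-\omega'(s-2M-4)\le-2A.$$
By (9), a stay in this slab increases $s$ by at most $n^{-2}$. Single steps are smaller than $1/2$. Lemma 3 gives $s_t<2M+5<4R^2$ for all $t\le T$. □

## C Convergence Analysis

### C.1 The remaining parts of Theorem 1

Lemma 2 and $R=Kn$ give the stated bounds on $L/\mu$ and $\Delta$. For $\eta\le1/L$, smoothness gives
$$\mathbb E[F(x_{t+1})\mid x_t]\le F(x_t)-\frac\eta2|\Pi\nabla F(x_t)|^2+\frac{L\eta^2v^2\dim V}{2}.\tag{14}$$

*Proof of (a).* Substitute the PL inequality into (14) and sum the geometric series. □

*Proof of (b).* Give each of the $m$ coordinates of $z$ its own slot. Tie all coordinates of $w$ to one further slot, with positive signs. This embedding has $m+1=2n+4$ slots. Its range $V^\circ$ is faithful, with $c=0$ in (7), and $\mathcal E$ holds because $v=0$.

The registers remain real during amplification. Since $\Psi=1$ on real numbers near $1$, Lemma 5 gives $|y^*-y^\circ|_\infty=O(\delta)<r/10$.

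On the cube of radius $r/10$ around $y^\circ$, the map $\Phi$ is constant. From $t_*$ until the clock first exceeds $R^2$, the only force on $y$ is therefore the pinning force. The point $y^\circ$ minimizes $p$, because $1/r\in2\pi\mathbb Z$. For $\eta B/r\le1$, each coordinate moves monotonically toward that point, so $y$ stays in the cube.

Once the clock exceeds $R^2$, it never returns to the lookup wall. Indeed, it increases on $[2M+6,2R^2]$, and a step from $[2R^2,10R^2]$ lowers it by at most $CR\eta$. A step from above $10R^2$ keeps it above $10R^2$.

Consequently, whenever the second alternative of Lemma 2(2) applies along the run, $\Phi(y)$ is parallel to the all-ones vector. In all three alternatives, the large component of the gradient thus belongs to $V^\circ$. Lemma 2(3) applies at every iterate, and (14) gives linear convergence. □

*Proof of (d).* By (2) and (4), $|\nabla F(x)-x|\le CR^2$ everywhere. Unrolling (1) gives $|x_t|\le CR^2+|Z_t|$, where
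$$Z_t=\eta\sum_{i<t}(1-\eta)^{t-1-i}\xi_i$$
is Gaussian with covariance at most $\eta v^2I$. Gaussian concentration gives
$$\Pr\big[|Z_t|>\sqrt{D\eta v^2}+1\big]\le e^{-1/(2\eta v^2)}.$$
A union bound using (3) completes the proof. □

### C.2 A fixed privacy budget

*Proof of Corollary 1.* The $T$ steps compose to a Gaussian mechanism with noise multiplier $\nu_0$, which meets the budget when $\nu_0$ is large enough. The normalized noise level is
$$v=2\nu_0C_\gamma n^2\sqrt T/D.$$
For $\eta\in[1/D,1/L]$, $T\le\sqrt D$ and large $D$, we have $\eta v\ge D^{-2}\ge e^{-n}$ and $D\eta v^2\le1$. Thus (3) holds. By (d), the clipped run coincides with (1) with probability $1-o(1)$. Part (c) proves the second assertion.

For the first, take $\eta=1/L$ and $T=\lceil LC_\gamma n^3\rceil$. Part (a) bounds the expected excess loss of (1) by a constant times $n^9/D$. Markov's inequality finishes the proof. □

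### C.3 Small condition numbers

*Proof of Proposition 1.* Let $\bar x_t$ be noise-free, full-space gradient descent, and put
$$V=\operatorname{span}\{\nabla F(\bar x_t):t<T\}.$$
This is the trajectory-span idea behind lottery subspaces. The sequence $\bar x_t$ also solves the noise-free projected recursion, and $F(\bar x_T)-F_*\le e^{-T\mu/L}\Delta$.

Put $\epsilon_t=(\mathbb E|x_t-\bar x_t|^2)^{1/2}$. Smoothness gives $\epsilon_{t+1}\le2\epsilon_t+v\sqrt T/L$, and so $\epsilon_T\le2^Tv\sqrt T/L$. Finally, smoothness and $|\nabla F|^2\le2L(F-F_*)$ imply
$$F(x_T)-F_*\le2\big(F(\bar x_T)-F_*\big)+L|x_T-\bar x_T|^2.$$
Taking expectations proves the claim. □
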